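# One Minority Example Suffices: Optimal Learning from Imbalanced Data under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for imbalanced classification are usually limited by the size of the smallest class, and the published rules for dividing the margin between classes disagree. We resolve both issues for linearly separable classes that come from an unknown log-concave population in $\mathbb R^d$ and are sampled at unequal rates. If each class holds a constant share of the population, then $m_+$ majority examples and a **single** minority example give error $O(d/m_+)$ on **both** classes. This rate cannot be improved even with $m_+$ minority examples. It holds once $m_+\gtrsim d\log^2 d$, and it is attained in polynomial time once $m_+$ exceeds a polynomial in $d$. With $O(d)$ minority examples, one linear program attains it. For the zero-one loss with minority frequency $p$, we obtain error $O(p\log(1/p)\,d/m_+)$, which is optimal up to the logarithm. The margins prescribed by SVM, IMMAX and LDAM miss this rate by powers of $1/p$. In the multi-class setting, we recover the region of a head class without any tail examples.

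## 1. Introduction

When one class is much rarer than another in a training sample, classifiers tend to perform poorly on the rare class. Standard benchmarks create this situation by taking a balanced population and discarding most examples of some classes (Cao et al., 2019; Cortes et al., 2025). We ask how much is actually lost when they are discarded. Write $m_+\ge m_-$ for the two sample sizes and $R=m_+/m_-$. Three lines of work bear on the question.

**Class-dependent margins.** For separable data, a learner must divide the observed gap into a majority margin $\rho_+$ and a minority margin $\rho_-$. Cao et al. (2019) derive $\rho_+/\rho_-=R^{-1/4}$ for the balanced loss (LDAM). Cortes et al. (2025) derive $\rho_+/\rho_-=R^{1/3}$ for the zero-one loss (IMMAX). Both rules minimize upper bounds, and both improve those bounds by only a constant factor over equal margins.

**Rates in the minority sample size.** For VC classes, Aghbalou et al. (2024) bound the balanced risk at rates $1/\sqrt{m_-}$ and $1/m_-$. In a nonparametric model, Chatterji et al. (2023) show that discarding the surplus majority examples is minimax optimal. These results suggest that the minority sample is the bottleneck.

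**Learning from one class.** Halfspaces cannot be learned from one class under arbitrary distributions (Natarajan, 1987). They can be learned efficiently under an unknown Gaussian (Lee et al., 2024; Liu et al., 2026), using moment identities specific to Gaussians. The more general method of Lee et al. (2026) needs samples from a reference distribution, and typically takes time $d^{\mathrm{poly}(1/\epsilon)}$ to reach error $\epsilon$.

We assume that the population is log-concave. We use no parametric form, unlabeled data or reference distribution.

**Our contributions.** In this model, the error on both classes is governed by the *larger* sample.

In Section 3, we analyze a linear program that gives the whole margin to the minority. With $O(d)$ minority examples, it misclassifies an $O(d/m_+)$ fraction of the population. Section 4 contains our main result, Theorem 4.4, which reaches this rate with one minority example. The key fact is that the majority class alone leaves only polynomially many candidates for the boundary, and these can be listed efficiently. Section 5 treats multi-class problems. Section 6 gives lower bounds showing that our rates are optimal and that existing margin rules are not.

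## 2. Preliminaries

**Sampling model.** Let $\mu$ be a distribution on $\mathbb R^d$ with a log-concave density. We take $d\ge2$; if $d=1$, append an independent Gaussian coordinate. Let $\mathcal H$ be the set of affine functions. An unknown $h^*\in\mathcal H$ defines the classes $\{h^*\ge0\}$ and $\{h^*<0\}$. They have masses $\pi_\pm>0$ and conditional laws $\mu_\pm$, with means $b_\pm$ and covariances $\Sigma_\pm$.

The learner receives $m_\pm$ independent examples from $\mu_\pm$. We call $(\mu,h^*)$ *$\alpha$-regular* if $\pi_+,\pi_-\ge\alpha$. This places no restriction on $m_+/m_-$.

**Losses.** The class errors are $\mathcal R_+(h)=\mu_+(h<0)$ and $\mathcal R_-(h)=\mu_-(h\ge0)$. With $m=m_++m_-$ and $p=m_-/m\le 1/2$, the zero-one error on equally imbalanced test data is
$$\mathcal R_{0-1}(h)=(1-p)\mathcal R_+(h)+p\,\mathcal R_-(h).$$
Throughout, $\delta\in(0,1/2)$ and
$$\epsilon=\frac{d+\log(1/\delta)}{m_+},\qquad \|h\|=\|h\|_{L^2(\mu)},\qquad |x|_\Sigma=|\Sigma^{-1/2}x|.$$
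The positive constants $c,C$ may change from line to line. They never depend on $d$, $\delta$ or the sample sizes.

**Log-concave distributions.** Log-concavity is preserved by linear maps and by conditioning on convex sets. We use three further facts.

**(F1)** (Lovász and Vempala, 2007; Klivans et al., 2009.) There is a universal $c_0\in(0,1/4)$ such that every log-concave density $f$ on $\mathbb R$ or $\mathbb R^2$, with mean $b$ and covariance $\Sigma$, satisfies
$$c_0\,1_{|x-b|_\Sigma\le 2c_0}\ \le\ \sqrt{\det\Sigma}\,f(x)\ \le\ c_0^{-1}e^{-c_0|x-b|_\Sigma}.$$

**(F2)** Take $n\ge C(d+\log(1/\delta))$ examples from a log-concave law $\nu$ on $\mathbb R^d$ with mean $b$ and covariance $\Sigma$. With probability at least $1-\delta$, their mean $a$ satisfies $|a-b|_\Sigma^2\le C(d+\log(1/\delta))/n$, and the empirical $L^1$ norm on $\mathcal H$ is within universal factors of the $L^2(\nu)$ norm. This follows from (F1), Bernstein's inequality and a net of the unit sphere.

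**(F3)** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1.) There is a universal $C_P$ such that every isotropic log-concave $\nu$ satisfies $\operatorname{Var}_\nu\varphi\le C_P\,\mathbb E_\nu|\nabla\varphi|^2$ for all locally Lipschitz $\varphi\in L^2(\nu)$. Isotropic means zero mean and identity covariance. This is the recently proved Kannan–Lovász–Simonovits conjecture.

## 3. Theoretical Analysis of One-Sided Margins

The majority examples come much closer to the true boundary than the minority examples do. We therefore let the majority determine the position of the boundary, and use the minority only to indicate where to look for it.

### 3.1 One-Sided Margin Program

Divide the majority sample into seven batches of nearly equal size. Let $S_0$ be the first batch and $a_+$ its mean. From now on, scale $h^*$ so that $h^*(a_+)=1$.

**Definition 3.1 (One-sided margin program).** For $a\in\mathbb R^d$ and a fresh majority batch $S$, let $\mathrm{LP}(a)$ be the solution of
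$$\min_{h\in\mathcal H}\ h(a)\quad\text{subject to}\quad h(a_+)=1,\qquad h(x)\ge0\ \text{ for all }x\in S_0\cup S,\tag{1}$$
with ties broken lexicographically.

Almost surely $S_0$ spans $\mathbb R^d$ affinely, so the feasible set is compact.

When $a$ is the minority sample mean, (1) can be read as hinge-loss IMMAX with $\rho_+/\rho_-\to0$ and a different normalization. The majority terms become constraints, and the minority terms are linear.

Suppose $h^*(a)<1$. The ray from $a_+$ through $a$ meets the true boundary at a point $z_a$. Since $h^*$ is feasible, $h=\mathrm{LP}(a)$ satisfies
$$z_a=\frac{a-h^*(a)\,a_+}{1-h^*(a)},\qquad h(z_a)=\frac{h(a)-h^*(a)}{1-h^*(a)}\le0.\tag{2}$$

### 3.2 Transfer of Error Between Classes

Call a point $a_\pm$ *accurate* if $|a_\pm-b_\pm|_{\Sigma_\pm}\le c_0$. With accurate means, (2) forces the minority error to be controlled by the majority error.

**Lemma 3.2 (Error transfer).** There are universal $c,C$ with the following property. Let $a_+$ and $a_-$ be accurate, and let $h\in\mathcal H$ satisfy $h(a_+)=1$, $h(z_{a_-})\le0$ and $\mathcal R_+(h)\le c$. Then
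$$\pi_-\mathcal R_-(h)\le C\,\pi_+\mathcal R_+(h).$$

### 3.3 Learning Guarantee

**Theorem 3.3 (One linear program).** There is a universal $C$ such that the following holds whenever $m_+,m_-\ge C(d+\log(1/\delta))$. Let $a_-$ be the minority sample mean and $\hat h=\mathrm{LP}(a_-)$. With probability at least $1-\delta$,
$$\mathcal R_+(\hat h)\le C\epsilon,\qquad \mathcal R_-(\hat h)\le C\,\frac{\pi_+}{\pi_-}\,\epsilon.$$

Appendix B proves both results. They use neither regularity nor (F3). The required number of minority examples does not depend on the target accuracy.

## 4. Algorithm for a Single Minority Example

With far fewer than $d$ examples, the minority sample mean is mostly noise. We instead build candidate boundaries from the majority class and use the minority to choose among them. In Theorem 4.1 and Lemmas 4.2 and 4.3, we condition on $S_0$ and assume that $a_+$ is accurate.

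**Candidates.** A constant-accuracy net of all halfspaces has exponential size. The halfspaces that nearly contain a log-concave class are far fewer.

**Theorem 4.1 (Few candidates).** For every $\eta>0$ there are $\gamma>0$ and $C$, depending only on $\eta$, with the following properties. Give
$$\mathcal V=\{h\in\mathcal H: h(a_+)=1,\ \mathcal R_+(h)\le\gamma\}$$
the metric of $L^2(\mu_+)$.

1. Every $\eta$-separated subset of $\mathcal V$ has at most $d^C$ elements.
2. A randomized polynomial-time algorithm, given $(d/\delta)^C$ fresh majority examples, outputs at most $(d/\delta)^C$ affine functions. For each fixed $h\in\mathcal V$, with probability at least $1-\delta$, one of them is within $\eta$ of $h$.

The proof is in Appendix C. From the cumulant tensors of $\mu_+$, we construct a convex set of Gaussian width $O(\sqrt{\log d})$. In a direction far from this set, the class behaves as if it had an independent Gaussian summand, so it cannot be bounded on one side. Projecting random Gaussian vectors onto the set produces the list.

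**Refinement.** Given $g\in\mathcal H$, let $a$ be the mean of the examples in a fresh majority batch that satisfy $g\le\tau_0$, or $a=a_+$ if there are none. Define $\mathrm{Refine}(g)=\mathrm{LP}(a)$, computed on another fresh batch. Majority examples near the boundary thus replace the minority mean.

**Lemma 4.2 (Refinement).** Let $(\mu,h^*)$ be $\alpha$-regular. There are $\tau_0,\eta_0,c,C>0$, depending only on $\alpha$, such that the following holds if $\epsilon\le c$. For each fixed $g$, with probability at least $1-\delta$, the function $h=\mathrm{Refine}(g)$ satisfies $\mathcal R_+(h)\le C\epsilon$ and
$$\|g-h^*\|\le\eta_0\ \Longrightarrow\ \|h-h^*\|\le C\epsilon.$$

**Selection.** The majority class may end abruptly at many hyperplanes. The next lemma shows that, apart from those near the class boundary, the whole population ends there too. A minority example is therefore unlikely to lie beyond any of them.

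**Lemma 4.3 (Selection).** Let $(\mu,h^*)$ be $\alpha$-regular and let $q,\eta>0$. There is $c_*=c_*(\alpha,q,\eta)>0$ with the following property. Suppose $0<\tau\le c_*$ and
$$h(a_+)=1,\qquad \mathcal R_+(h)\le c_*\tau^2,\qquad \mu_+(h\le\tau)\ge q\tau.$$
Then either $\|h-h^*\|\le\eta$, or $\mu(h\le-t)\le c_*^{-1}e^{-c_*t/\tau}$ for every $t>0$.

**Algorithm.** Let $x_0$ be the minority example, and set $\tau=C_1\sqrt\epsilon$. The constants $C_1$ and $q$ depend only on $\alpha$. Different steps use different majority batches.

1. Build a list of candidates containing a function within $\eta_0$ of $h^*$.
2. Replace each candidate $g$ by $\mathrm{Refine}(g)$.
3. Keep each $h$ for which at least a $2q\tau$ fraction of a fresh batch satisfies $h\le\tau$.
4. Select the remaining $h$ with the smallest value $h(x_0)$.
5. Return $\hat h=\mathrm{Refine}(h)$.

**Theorem 4.4 (One minority example suffices).** For every $\alpha>0$ there is $C=C(\alpha)$ such that the following holds. Let $\mu$ be any log-concave distribution, let $(\mu,h^*)$ be $\alpha$-regular, and suppose
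$$m_-\ge1,\qquad m_+\ge C\Big(d+\log\frac1\delta\Big)\frac{\log^2(d/\delta)}{\delta^2}.$$
Then, with probability at least $1-\delta$, we have $\|\hat h-h^*\|\le C\epsilon$ and
$$\max\{\mathcal R_+(\hat h),\mathcal R_-(\hat h)\}\le C\,\frac{d+\log(1/\delta)}{m_+}.$$
If also $m_+\ge(d/\delta)^C$, the algorithm can be implemented in time polynomial in $m_+$.

**Zero-one loss.** Errors on the majority class receive more weight in $\mathcal R_{0-1}$. A small majority margin suppresses them.

**Corollary 4.5 (Margin for the zero-one loss).** In the setting of Theorem 4.4, let $\rho=C'\epsilon\log(1/p)$ for a suitable $C'=C'(\alpha)$. With probability at least $1-\delta$,
$$\mathcal R_{0-1}(\hat h+\rho)\le C\,p\log\frac1p\cdot\frac{d+\log(1/\delta)}{m}.$$

For $m_-=1$ and fixed $\delta$, this is $O(d\log m/m^2)$. Appendix D proves the two lemmas, the theorem and the corollary.

## 5. Extension to Multi-Class Classification

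Now let the labels be given by the largest of several affine scores, so that each class occupies a polyhedron. A common failure in long-tailed learning is that tail points are assigned to a head class. This error can be controlled using the head class alone.

**Definition 5.1 (Regular class).** A class with region $\Omega$ is *$\alpha$-regular* if $\mu(\Omega)\ge\alpha$ and, up to a $\mu$-null set, $\Omega=\bigcap_i\{h_i^*\ge0\}$ for affine functions $h_i^*$ such that deleting any one constraint adds mass at least $\alpha$.

Every class of positive mass is regular for some $\alpha>0$, as one sees by deleting redundant constraints.

**Theorem 5.2 (Head classes without tail examples).** There is $C=C(\alpha)$ such that, from $m_+\ge(d/\delta)^C$ examples of an $\alpha$-regular class and no other data, a polynomial-time algorithm finds a polyhedron $\hat\Omega$ satisfying, with probability at least $1-\delta$,
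$$\mu(\hat\Omega\setminus\Omega)\le C\epsilon,\qquad \mu(\Omega\setminus\hat\Omega)\le\frac{(d/\delta)^C}{m_+}.$$

See Appendix E for the proof. The first bound covers all other classes, including those never observed. With one constraint, the theorem learns a regular halfspace from positive examples under any unknown log-concave distribution, with a polyhedron as the hypothesis.

## 6. Formal Analysis of Optimality and Existing Rules

**All learners.** Long's (1995) counting argument applies to class-wise sampling.

**Theorem 6.1 (Lower bound).** Let $\mu$ be the standard Gaussian and $m\ge d$. For every learner there is a halfspace through the origin for which, with probability at least $1/2$,
$$\mathcal R_++\mathcal R_-\ge c\,\frac dm\qquad\text{and}\qquad\mathcal R_{0-1}\ge c\,\frac{pd}{m},$$
where $c>0$ is universal.

Fix $\alpha$ and $\delta$. Since $m\le2m_+$, raising $m_-$ from $1$ to $m_+$ can improve the class errors in Theorem 4.4 by at most a constant factor. Corollary 4.5 is optimal up to the factor $\log(1/p)$.

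**Prescribed margin ratios.** The standard rules already fall short in one dimension.

**Theorem 6.2 (Fixed division of the gap).** Let $\mu$ be uniform on $[-1,1]$, with the boundary at $0$. Place the threshold in the gap between the two samples so that $\rho_+/(\rho_++\rho_-)=\omega$, where $\omega\in[0,1]$ depends only on the sample sizes. With probability at least $0.3$,
$$\mathcal R_-\ge\frac{\omega}{2m_-}-\frac1{m_+},\qquad \mathcal R_{0-1}\ge\frac1m\Big(\frac\omega2-\frac1R\Big).$$

Both proofs are in Appendix F. For large $R$, this example gives the following comparison.

| Rule | $\rho_+/\rho_-$ | Zero-one error |
|---|---|---|
| IMMAX, recommended margins | $R^{1/3}$ | $\Omega(1/m)$ |
| Hard-margin SVM | $1$ | $\Omega(1/m)$ |
| LDAM margins | $R^{-1/4}$ | $\Omega(R^{-1/4}/m)$ |
| Corollary 4.5 | depends on the data | $O(R^{-1}\log R/m)$ |

Thus uneven margins can improve the zero-one error by an unbounded factor. In this model, the larger margin must go to the minority.

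## 7. Discussion

**Scope.** Our results concern noiseless linear boundaries that cut through a log-concave population. The gap in the sample is then caused by sampling. There is no conflict with the bounds of Cortes et al. (2025), which hold for arbitrary distributions. We make no claim about overlapping classes, and Theorem 5.2 does not help to separate two tail classes.

**Constants and computation.** Theorem 3.3 has universal constants and solves one linear program. In Theorems 4.4 and 5.2, the degree of the polynomial depends on $\alpha$. It comes from a compactness argument and we have not estimated it. Running times count arithmetic operations and the solution of polynomial-size linear and semidefinite programs.

**Necessity of one example.** A linear classifier cannot be learned with $m_-=0$. A majority class uniform on $[0,1]$ is consistent with a population uniform on $[-1,1]$ and with one uniform on $[0,2]$. No halfline is accurate for both.

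## 8. Conclusion

For regular halfspaces under log-concave distributions, a large majority sample and one minority example achieve the same optimal rate as a balanced sample. This can be done in polynomial time, and it relies on margins far more uneven than those previously recommended. Extending the result to noisy labels and nonlinear boundaries remains open.

## A. Related Work

**Imbalance.** Kini et al. (2021) and Lyu et al. (2025) analyze uneven margins for high-dimensional Gaussian mixtures. Chaudhuri et al. (2023) explain the bias of maximum-margin classifiers through sample extremes, which is also the mechanism in Theorem 6.2. Owen (2007) shows that, for overlapping classes, infinitely imbalanced logistic regression sees the minority only through its mean, as (1) does.

**Boundary estimation.** Linear programming estimators of a frontier go back to Aigner and Chu (1968), and their $1/n$ asymptotics in fixed dimension are classical (Knight, 2001). In that setting the response coordinate is known in advance. Moment methods recover parallelepipeds and simplices from uniform samples (Frieze et al., 1996; Anderson et al., 2013).

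**Techniques.** Planar projections and localization near the boundary follow Balcan and Long (2013). Lemma B.1 is the stable compression argument of Bousquet et al. (2020). The derivatives of tilted averages in Lemma C.1 come from work of Song and Zhang, as presented by Bizeul et al. (2026), who also prove its first inequality. The proof of Theorem 4.1 draws on gradient sets of small Gaussian width (Eldan, 2018), random tensor contractions (Ma et al., 2016), and the Gaussian shift used to prove Sudakov-type inequalities.

## B. One-Sided Margins: Proofs

### B.1 Majority Error

**Lemma B.1.** Fix $S_0$ and $a$. With probability at least $1-\delta$ over $S$, we have $\mathcal R_+(\mathrm{LP}(a))\le C\epsilon$, with $C$ universal.

*Proof.* Put $\ell=d+1$ and $n=|S|$. We may assume $n\ge2\ell$. Consider the functions that satisfy the normalization and the $S_0$ constraints, and that strictly precede the solution in the tie-broken objective order. They form a convex set. By Helly's theorem, some $\ell$ constraints from $S$ already exclude this set.

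Split $S$ into $2\ell$ nearly equal blocks. The solution then equals the solution computed from some $\ell$ blocks, and it is nonnegative on the other blocks, which contain at least $n/4$ points. A union bound gives $\mathbb P(\mathcal R_+>s)\le4^\ell e^{-sn/4}$. ∎

### B.2 Proof of Lemma 3.2

Write $z=z_{a_-}$. Replacing $h$ by $h-h(z)$ can only decrease $\mathcal R_+$ and increase $\mathcal R_-$, so assume $h(z)=0$.

Project onto a plane containing $\nabla h$ and $\nabla h^*$, keeping the same notation. Mahalanobis distances do not increase, so $a_\pm$ remain accurate. Let $f$ be the planar density of $\mu$, and put $F_\pm=\pi_\pm/\sqrt{\det\Sigma_\pm}$. By (F1),
$$f(x)\ge c_0F_\pm\ \text{ if }|x-a_\pm|_{\Sigma_\pm}\le c_0,\qquad f(z)\le c_0^{-1}\min(F_+,F_-).$$
The second bound uses continuity of $f$ at $z$, which is interior to the support.

Name the classes $i,j$ so that $z=\lambda a_i+(1-\lambda)a_j$ with $\lambda\ge1/2$. Log-concavity gives
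$$c_0F_i^\lambda F_j^{1-\lambda}\le f(z)\le F_j/c_0,$$
and hence $F_j\ge c_0^4F_i$.

Choose affine coordinates with $z=0$ and $\Sigma_i=I$, so that $F_i=\pi_i$. Put $r=c_0/2$. Writing $y=\lambda(a_i+y/\lambda)+(1-\lambda)a_j$, we obtain
$$f(y)\ge c_0^5\pi_i\qquad\text{for }|y|\le r.\tag{3}$$
Comparing (3) at $0$ with (F1) shows that $|b_i|\le C$. Therefore
$$f(y)\le C\pi_ie^{-c_0|y|}\qquad\text{on the side of class }i.\tag{4}$$

The two error regions are opposite sectors with apex $0$ and a common angle $\theta$. By (3), the majority sector has mass at least $c\pi_i\theta$. It remains to bound the mass of the minority sector by $C\pi_i\theta$. If $i=-$, this follows by integrating (4).

Suppose $i=+$. Then $\theta\le C\mathcal R_+(h)$ is small. Let $e$ be the unit normal pointing into the majority side. A point $x$ of the minority sector has $e\cdot x\ge-\theta|x|$. Set
$$s=(1+\theta|x|/r)^{-1},\qquad y=(1-s)re+sx.$$
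Then $e\cdot y\ge0$, so (4) applies to $y$. The function $\phi=\log(f/\pi_+)$ is concave. Using (3) at $re$,
$$s\,\phi(x)\le\phi(y)-(1-s)\phi(re)\le C-c_0s|x|.$$
Thus $\phi(x)\le C(1+\theta|x|/r)-c_0|x|\le C-c_0|x|/2$ when $\theta$ is small enough. Integrating over the sector gives the required bound. ∎

### B.3 Proof of Theorem 3.3

By (F2), both sample means are accurate with probability at least $1-\delta/2$. They are independent of $S$. Lemma B.1 gives $\mathcal R_+(\hat h)\le C\epsilon$ with probability at least $1-\delta/2$. The assumption on $m_+$ makes this small enough for Lemma 3.2, and (2) supplies its remaining hypothesis. ∎

## C. Proof of Theorem 4.1

Let $X$ be isotropic and log-concave. Put $\Lambda(\theta)=\log\mathbb Ee^{\theta\cdot X}$, and let $\kappa_j=\nabla^j\Lambda(0)$ be the cumulant tensors. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. For $j\ge3$, let $\kappa_j[u]$ denote the contraction $\kappa_j(u,\cdot)$, arranged as a $d\times d^{j-2}$ matrix. Let $G$ be a standard Gaussian vector.

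### C.1 Cumulant Bounds

**Lemma C.1.** For $j\ge3$, every vector $u$ and every matrix $M$,
$$|\kappa_j(u,\cdot)|\le C_j|u|,\qquad|\kappa_j(M,\cdot)|\le C_j|M|,\qquad\mathbb E\|\kappa_j[G]\|_{\rm op}\le C_j\sqrt{\log d}.$$

*Proof.* For a symmetric tensor $T$ of order $n$, define
$$P_T(x)=\big\langle T,\ \nabla_\theta^ne^{\theta\cdot x-\Lambda(\theta)}\big|_{\theta=0}\big\rangle.$$
For $n\ge1$, we have $\mathbb EP_T=0$ and $\partial_iP_T=nP_{T(e_i,\cdot)}$. Induction using (F3) gives $\mathbb EP_T^2\le C_P^n(n!)^2|T|^2$.

For a polynomial $\varphi$, let $F_\varphi(\theta)=\mathbb E[\varphi(X)e^{\theta\cdot X-\Lambda(\theta)}]$. Since $\langle T,\nabla^nF_\varphi(0)\rangle=\mathbb E[\varphi P_T]$, Cauchy–Schwarz gives
$$|\nabla^nF_\varphi(0)|\le C_n\|\varphi\|_2.\tag{5}$$

For $\varphi=u\cdot X$, we have $F_\varphi=u\cdot\nabla\Lambda$. Hence each map $L_n:u\mapsto\kappa_{n+1}(u,\cdot)$ has operator norm at most $C_n$. This proves the first inequality.

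For $\varphi=X^\top MX-\operatorname{tr}M$, (F3) gives $\|\varphi\|_2^2\le4C_P|M|^2$, and
$$F_\varphi=\langle M,\nabla^2\Lambda\rangle+\nabla\Lambda^\top M\,\nabla\Lambda-\operatorname{tr}M.$$
Differentiate $n\ge1$ times at $0$. The first term gives $\kappa_{n+2}(M,\cdot)$. The second gives at most $2^n$ tensors, each an index permutation of some $(L_i\otimes L_{n-i})M$, and so of norm at most $C_n|M|$. Together with (5), this proves the second inequality.

Finally, write $\kappa_j[G]=\sum_iG_iB_i$ with $B_i=\kappa_j[e_i]$. The first two inequalities say that $\|\sum_iB_iB_i^\top\|_{\rm op}$ and $\|\sum_iB_i^\top B_i\|_{\rm op}$ are at most $C_j^2$. A Gaussian series of $d_1\times d_2$ matrices for which both quantities are at most $V$ has expected norm at most $\sqrt{2V\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1). ∎

### C.2 One-Sided Laws Have No Gaussian Summand

**Lemma C.2.** For every $\eta>0$ there are $k\ge3$ and $\gamma>0$ with the following property. Let $Y,Z$ be centered real random variables of variance at most $1$, each log-concave or identically zero. Suppose that $\mathbb P(Y<-1)\le\gamma$ and that their cumulants of orders $3,\dots,k$ differ by at most $\gamma$. Then $\operatorname{Var}Y-\operatorname{Var}Z\le\eta^2$.

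*Proof.* Otherwise there are counterexamples $(Y_n,Z_n)$ with $k=n$ and $\gamma=1/n$. By (F1), they have uniformly exponential tails. Along a subsequence, they converge in law and in all moments to variables $Y,Z$ with exponential tails.

In the limit, $Y\ge-1$ almost surely and $s^2:=\operatorname{Var}Y-\operatorname{Var}Z\ge\eta^2$. Moreover, $Y$ has the same cumulants as $Z+sG_1$, where $G_1$ is an independent standard Gaussian. Laws with exponential tails are determined by their moments, so these two laws coincide. But $Z+sG_1$ is unbounded below, a contradiction. ∎

### C.3 Constructing the Candidates

Use coordinates in which $X\sim\mu_+$ is isotropic, so that $|a_+|\le c_0$. Take $k,\gamma$ from Lemma C.2, with $\gamma<c_0^2/2$. We prove the theorem with $C\eta$ in place of $\eta$, for a universal $C$, which suffices.

*Reduction to directions.* If $h(a_+)=1$ and $|\nabla h|\ge2/c_0$, then $h<0$ wherever the unit coordinate along $\nabla h$ lies in $[-2c_0,-3c_0/2)$. By (F1), this has probability at least $c_0^2/2$. Thus
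$$h(a_+)=1,\quad\mathcal R_+(h)<c_0^2/2\quad\Longrightarrow\quad\operatorname{Var}_{\mu_+}h\le4/c_0^2.\tag{6}$$
Each $h\in\mathcal V$ therefore has the form
$$h_w(x)=1+(2/c_0)\,w\cdot(x-a_+),\qquad|w|\le1.$$
Since $w\cdot x<-1$ implies $h_w(x)<0$, we have $\mathbb P(w\cdot X<-1)\le\gamma$. Also, $\|h_w-h_{w'}\|_{L^2(\mu_+)}\le(4/c_0)|w-w'|$.

*A convex set near every such direction.* Put $\lambda=k/\gamma$ and $N_0(u)=\sum_{j=3}^k\|\kappa_j[u]\|_{\rm op}$. Let $N$ be any seminorm satisfying
$$|N(u)-N_0(u)|\le\frac{|u|}{2\lambda\sqrt d}.\tag{7}$$
Let $\mathcal K$ be the compact convex set with support function $\lambda N$, and let $\Pi$ be the Euclidean projection onto it.

Fix $h_w\in\mathcal V$, and set $v=\Pi(w)$ and $r=w-v$. The projection condition gives $r\cdot v=\lambda N(r)$. Hence
$$1\ge|w|^2=|v|^2+|r|^2+2\lambda N(r).\tag{8}$$
In particular, $|v|\le1$ and, by (7), $N_0(r)\le1/\lambda$. Replacing one argument at a time, for $3\le j\le k$,
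$$|\kappa_j(w,\dots,w)-\kappa_j(v,\dots,v)|\le j\,\|\kappa_j[r]\|_{\rm op}\le\gamma.$$
Lemma C.2, applied to $w\cdot X$ and $v\cdot X$, gives $|w|^2-|v|^2\le\eta^2$. By (8), $|w-v|\le\eta$.

*Sampling near $v$.* By Lemma C.1 and (7), $\mathbb EN(G)\le C\sqrt{\log d}$. Choose $\sigma=c/\sqrt{\log d}$ so that $\sigma\lambda\,\mathbb EN(G)\le\eta^2/2$. For $v'=\Pi(v+\sigma G)$, the projection condition gives
$$|v'-v|^2\le\sigma G\cdot(v'-v)\le\sigma\lambda N(G)-\sigma G\cdot v.$$
Taking expectations and applying Markov's inequality, $\mathbb P(|v'-v|\le\eta)\ge1/2$.

The likelihood ratio of $v+\sigma G$ with respect to $\sigma G$ has second moment $e^{|v|^2/\sigma^2}$. Cauchy–Schwarz therefore yields
$$\mathbb P\big(|\Pi(\sigma G)-w|\le2\eta\big)\ge\mathbb P\big(|\Pi(\sigma G)-v|\le\eta\big)\ge\tfrac14e^{-1/\sigma^2}\ge d^{-C}.\tag{9}$$

*Part 1.* Take $N=N_0$. For vectors $w$ at mutual distance greater than $4\eta$, the events on the left of (9) are disjoint. There are thus at most $d^C$ such vectors.

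*Part 2.* The algorithm whitens the batch using its empirical mean and covariance $\hat\Sigma$, and defines $N$ from the empirical cumulants. The construction commutes with rotations, so in the analysis we may take the whitening matrix to be $\hat\Sigma^{-1/2}$.

Each monomial of degree at most $k$ has variance at most $C_k$. By Chebyshev's inequality, $C_kd^k/(\delta\Delta^2)$ examples estimate all their means within $\Delta$, with probability at least $1-\delta/2$. Cumulants are fixed polynomials in these moments. For $\Delta=d^{-C}$ with $C$ large, it follows that (7) holds and $\|\hat\Sigma^{-1/2}-I\|_{\rm op}\le\min(\eta,1)$.

Draw $\lceil d^C\log(2/\delta)\rceil$ independent vectors $\Pi(\sigma G)$. Each is computed by a polynomial-size semidefinite program, since
$$\Pi(y)=y-\arg\min_r\Big\{\tfrac12|y-r|^2+\lambda N(r)\Big\}.$$
For each resulting vector $u$, output $h_{\hat\Sigma^{-1/2}u}$. By (9), with probability at least $1-\delta/2$, one output is within $C\eta$ of $h_w$. ∎

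## D. Single Minority Example: Proofs

Throughout this appendix, $(\mu,h^*)$ is $\alpha$-regular, $a_+$ is accurate, and constants may depend on $\alpha$. We use coordinates in which $\mu$ is isotropic, so that $\|h\|^2=h(0)^2+|\nabla h|^2$. For nonconstant $h$, write $\bar h=h/|\nabla h|$.

Call a point $z$ *$\beta$-deep* if, in every plane containing $\nabla h^*$, the marginal density of $\mu$ is at least $\beta$ on the disc of radius $\beta$ around the projection of $z$. By log-concavity, the $\beta$-deep points form a convex set.

### D.1 Geometric Lemmas

**Lemma D.1.**

1. We have $cI\preceq\Sigma_\pm\preceq CI$ and $|b_\pm|,|a_+|\le C$. The $L^2(\mu_+)$ and $L^2(\mu)$ norms on $\mathcal H$ agree up to constants.
2. The points $b_\pm$ are $c$-deep. Moreover, $c\le|\nabla h^*|\le C$, $|h^*(0)|\le C$ and $\pm h^*(b_\pm)\ge c$.
3. For $0<\tau\le c$, we have $\mu(0\le h^*\le\tau)\ge c\tau$.
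4. If $h(a_+)=1$ and $\|\bar h-\bar h^*\|\le\theta\le c$, then $\|h-h^*\|\le C\theta$.

*Proof.* The inequality $\mu_\pm\le\mu/\alpha$ bounds second moments. With (F1), it also bounds the one-dimensional marginal densities, and hence bounds variances below. This gives item 1.

Applying (F1) to planar marginals of $\mu_\pm$ shows that $b_\pm$ and $a_+$ are $c$-deep and lie at distance at least $c$ from the boundary. By Chebyshev's inequality, the boundary passes within distance $C$ of the origin. As $h^*(a_+)=1$, item 2 follows.

The segment $[b_+,b_-]$ crosses the boundary at a $c$-deep point, which gives item 3. For item 4, use $h=\bar h/\bar h(a_+)$, together with $\bar h^*(a_+)\ge c$ and $|\bar h(a_+)-\bar h^*(a_+)|\le C\theta$. ∎

**Lemma D.2.** Let $z$ be $\beta$-deep with $h^*(z)=0$. If $h(a_+)=1$, $h(z)\le0$ and $\mathcal R_+(h)\le c_\beta$, then $\|h-h^*\|\le C_\beta\mathcal R_+(h)$.

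*Proof.* Work in a plane containing both gradients. Let $\theta$ be the angle between them and put $s=-\bar h(z)\ge0$. Consider the disc of radius $\beta$ around $z$.

The set $\{h<0\le h^*\}$ contains a sector of this disc with angle $\theta$. Hence $\mathcal R_+(h)\ge\beta^3\theta/2$.

Within the disc, the area of $\{h<0\}$ exceeds half the total by at least $\beta\min(s,\beta)$, whereas $\{h^*<0\}$ covers exactly half. Hence $\mathcal R_+(h)\ge\beta^2\min(s,\beta)$.

So $\theta+s\le C_\beta\mathcal R_+(h)$. By (F1), the projection of $z$ has norm at most $C_\beta$. Therefore $\|\bar h-\bar h^*\|\le C_\beta\mathcal R_+(h)$, and Lemma D.1(4) applies. ∎

**Lemma D.3.** If $\|h-h^*\|\le\theta\le c$ and $\rho\ge0$, then
$$\mathcal R_+(h+\rho)\le C\theta e^{-c\rho/\theta},\qquad\mathcal R_-(h+\rho)\le C(\theta+\rho).$$

*Proof.* Put $s=h^*(x)$ and write $h=(1+g_1)s+g_2u+g_0$, where $u$ is a unit linear coordinate orthogonal to $\nabla h^*$ and $|g_i|\le C\theta$. By (F1), the joint density of $(s,u)$ is at most $Ce^{-c|u|}$.

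A majority error requires $0\le s\le2(C\theta(1+|u|)-\rho)$. A minority error requires $0<-s\le2(C\theta(1+|u|)+\rho)$. Integrate first in $s$ and then in $u$. ∎

### D.2 Proof of Lemma 4.2

Lemma B.1 gives the bound on $\mathcal R_+$. For the second claim, we show that $z_a$ is deep.

*The mean of a thin slab is deep.* Let $B=\{0\le h^*\le\tau\}$, and let $b_\tau$ be its mean under $\mu$. We claim that, for all small $\tau$, $|b_\tau|\le C$ and $b_\tau$ is $\beta$-deep, where $C$ and $\beta>0$ do not depend on $\tau$.

Fix a plane containing $\nabla h^*$, with coordinates $(s,u)$ as in Lemma D.3 and density $f$. By Lemma D.1(3), the conditional density on $B$ is at most $Ce^{-c|u|}/\tau$. Hence $\mathbb E[u^2\mid B]\le C$. Since the plane is arbitrary, $|b_\tau|\le C$.

The conditional covariance has determinant $\sigma_s^2\sigma_u^2$. Here $\sigma_s\le\tau$ is the standard deviation of $s$, and $\sigma_u\le C$ is the residual standard deviation of $u$ after linear regression on $s$. The lower bound in (F1) gives $c_0/(\sigma_s\sigma_u)\le C/\tau$, so $\sigma_u\ge c$.

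A displacement $(0,y)$ has Mahalanobis length $|y|/\sigma_u$. Applying (F1) again,
$$f\big(b_\tau+(0,y)\big)\ge\frac{c_0\,\mu(B)}{\sigma_s\sigma_u}\ge c\qquad\text{for }|y|\le c.$$
Also, $f(b_\pm)\ge c$. For small $\tau$, the points $b_\pm$ lie on opposite sides of this segment, at distance at least $c$ from its line and at most $C$ from $b_\tau$. The convex hull of the segment and these two points contains a disc of constant radius around $b_\tau$. By log-concavity, $f\ge c$ on that hull. This proves the claim.

*The computed mean is close.* Suppose $\|g-h^*\|\le\eta_0$, and put $A=\{g\le\tau\}$. Then
$$\mu_+(A\triangle B)\le\mu_+(|h^*-\tau|\le\sqrt{\eta_0})+\mu_+(|g-h^*|>\sqrt{\eta_0})\le C\sqrt{\eta_0}.$$
Cauchy–Schwarz in each direction gives $|\mathbb E_{\mu_+}[X(1_A-1_B)]|\le C\eta_0^{1/4}$. If $\eta_0$ is small in terms of $\tau$, then $\mu_+(A)\ge c\tau$ and the mean of $\mu_+(\cdot\mid A)$ is within $\tau/2$ of $b_\tau$.

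This conditional law is log-concave, with covariance at most $(C/\tau)I$. By Chernoff's bound and (F2), if $\epsilon$ is small in terms of $\tau$, then $|a-b_\tau|\le\tau$ with probability at least $1-\delta/2$.

On that event, $0\le h^*(a)\le C\tau$, so (2) gives $|z_a-b_\tau|\le C\tau$. Fix $\tau=\tau_0$ small enough that this is at most $\beta/2$, and then fix $\eta_0$. The point $z_a$ is $\beta/2$-deep. Equation (2) and Lemma D.2 finish the proof. ∎

### D.3 Proof of Lemma 4.3

Constants in this proof may also depend on $q$ and $\eta$. We choose $c_*$ last. The hypotheses give
$$\mu(0\le h\le\tau,\ h^*\ge0)\ge\alpha q\tau/2.\tag{10}$$

By (6) and Lemma D.1(1), $|\nabla h|\le C$. Also $|\nabla h|\ge c$. Indeed, if $\sigma=|\nabla h|$ is small, then $h(0)\ge3/4$, so by (F1) the density of $h$ on $[0,\tau]$ is at most $C\sigma^{-1}e^{-c/\sigma}$. This contradicts (10).

Work in a plane containing both gradients, with density $f$. The strip $\{0\le h\le\tau\}$ has width at most $C\tau$. Its part where $f<\zeta$ has mass at most $\sqrt\zeta\int_{\rm strip}\sqrt f\le C\sqrt\zeta\,\tau$. For a small constant $\zeta$, the set
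$$D=\{0\le h\le\tau,\ h^*\ge0,\ f\ge\zeta\}$$
therefore has mass at least $c\tau$. By (F1), it lies in a disc of radius $C$ around the origin and has area at least $c\tau$. It thus contains two points at distance at least $c$.

*Case 1: $h^*\le\xi$ throughout $D$*, where $\xi$ is a small constant. Both $\bar h$ and $\bar h^*$ are $O(\tau+\xi)$ at these two points. Hence one of $\|\bar h-\bar h^*\|$ and $\|\bar h+\bar h^*\|$ is $O(\tau+\xi)$. The latter is impossible, because $(\bar h+\bar h^*)(a_+)\ge c$. Fix $\xi$ small enough and take $c_*\le\xi$. Lemma D.1(4) gives $\|h-h^*\|\le\eta$.

*Case 2: some $y\in D$ has $h^*(y)>\xi$.* A disc of constant radius $2r$ around $y$ then lies in $\{h^*\ge0\}$. We claim that
$$|y'-y|\le r,\quad h(y')\le-\tau\quad\Longrightarrow\quad f(y')\le\zeta/2.\tag{11}$$
Suppose this fails at $y'$. Recall that $f\ge c_0$ on the disc $B_0$ of radius $c_0$ around the origin. By log-concavity, $f\ge\min(\zeta/2,c_0)$ on $(1-c\tau)y'+c\tau B_0$. For a small constant $c$, this disc lies in $\{h<0\le h^*\}$. Its mass is at least a constant times $\tau^2$, which contradicts $\mathcal R_+(h)\le c_*\tau^2$ when $c_*$ is small. This proves (11).

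Now let $t\ge2\tau$ and $h(x)\le-t$. The point $y'=y+(2\tau/t)(x-y)$ satisfies $h(y')\le-\tau$. If $|y'-y|\le r$, then (11) and log-concavity give $f(x)\le f(y)\,2^{-t/(2\tau)}$. Otherwise $|x|\ge rt/(2\tau)-C$, and (F1) applies. In both cases $f(x)\le Ce^{-ct/\tau}$. Consequently,
$$\mu(h\le-t)\le\Big(\sup_{h\le-t}\sqrt f\Big)\int\sqrt f\le Ce^{-ct/\tau}.$$
For $t<2\tau$, the stated bound is trivial. ∎

### D.4 Proof of Theorem 4.4 and Corollary 4.5

We show that the failure probability is at most $C\delta$; rescaling $\delta$ then gives the theorem. The sample size assumption says that $\sqrt\epsilon\le c\,\delta/\log(d/\delta)$, with $c$ as small as needed. By (F2), $a_+$ is accurate with probability at least $1-\delta$.

*Step 1.* If $m_+\ge(d/\delta)^C$, use Theorem 4.1(2).

Otherwise, consider all $h$ with $h(a_+)=1$ that are nonnegative on a fresh batch. This set contains $h^*$. For any fixed $\gamma$, the realizable VC bound shows that all its members have $\mathcal R_+\le\gamma$, with probability at least $1-\delta$. Take a maximal $c\eta_0$-separated subset in the empirical $L^1$ norm. By (F2) and Theorem 4.1(1), it has at most $d^C$ elements.

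In either case, Lemma D.1(1) shows that we obtain a list of size $L\le(d/\delta)^C$ with a member within $\eta_0$ of $h^*$.

*Step 2.* Apply Lemma 4.2 with failure probability $\delta/L$ to each candidate. Since $\log L\le C(d+\log(1/\delta))$, this changes $\epsilon$ by only a constant factor. Every refined candidate has $\mathcal R_+\le C\epsilon$. One of them, $h_1$, has $\|h_1-h^*\|\le C\epsilon$.

*Step 3.* For $\sqrt\epsilon\le\tau\le c$, Lemma D.1(3) and Chebyshev's inequality give
$$\mu_+(h_1\le\tau)\ge\mu_+(h^*\le\tau/2)-C\epsilon^2/\tau^2\ge4q\tau$$
for a constant $q=q(\alpha)>0$. Take $c_*=c_*(\alpha,q,\eta_0)$ from Lemma 4.3. Choose $C_1\ge1$ so that, with $\tau=C_1\sqrt\epsilon$, every refined candidate has $\mathcal R_+\le c_*\tau^2$.

By Chernoff's bound, except with probability $Le^{-c\tau m_+}\le\delta$, the candidate $h_1$ is kept and every kept candidate satisfies $\mu_+(h\le\tau)\ge q\tau$. Lemma 4.3 then applies to all kept candidates.

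*Step 4.* The example $x_0$ is independent of the list, and its law is at most $\mu/\alpha$. Thus
$$\mathbb P\big(h^*(x_0)>-2\delta\big)\le C\delta,\qquad\mathbb P\big(|h_1(x_0)-h^*(x_0)|>\delta\big)\le C\epsilon^2/\delta^2\le\delta.$$
Outside these events, $h_1(x_0)\le-\delta$.

By Lemma 4.3, the probability that some kept $h$ with $\|h-h^*\|>\eta_0$ has $h(x_0)\le-\delta$ is at most $CLe^{-c_*\delta/\tau}\le\delta$. The selected candidate is therefore within $\eta_0$ of $h^*$.

*Step 5.* Lemma 4.2 gives $\|\hat h-h^*\|\le C\epsilon$. Lemma D.3 with $\rho=0$ bounds both class errors. Steps 2–5 solve at most $L+1$ linear programs, which gives the running time.

For the corollary, apply Lemma D.3 with $\theta=C\epsilon$ and $\rho=\theta\log(1/p)/c$. This gives $\mathcal R_+(\hat h+\rho)\le Cp\,\epsilon$ and $\mathcal R_-(\hat h+\rho)\le C\epsilon\log(1/p)$. ∎

## E. Proof of Theorem 5.2

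Run Steps 1 and 2 on the examples from $\nu=\mu(\cdot\mid\Omega)$, using Theorem 4.1(2). Let $\hat\Omega$ be the intersection of $\{h\ge0\}$ over the refined list. Each of its at most $(d/\delta)^C$ members excludes $\nu$-mass at most $C\epsilon$. This gives the second bound.

The regions gained by deleting different constraints are disjoint, so there are at most $1/\alpha$ constraints. Scale each so that $h_i^*(a_+)=1$. Let $\mu_i$ be $\mu$ conditioned on all constraints except the $i$th. It is log-concave, the pair $(\mu_i,h_i^*)$ is $\alpha$-regular, and its majority law is $\nu$.

By Steps 1 and 2 of Appendix D.4 and a union bound, the list contains, for every $i$, a function $h_i$ with $\|h_i-h_i^*\|_{L^2(\mu_i)}\le C\epsilon$.

Since $\mu_i\le\mu/\alpha$, the argument of Lemma D.1(1) shows that the two measures have comparable covariances and comparable $L^2$ norms on $\mathcal H$. In $\mu$-isotropic coordinates, we therefore have $\|h_i-h_i^*\|\le C\epsilon$, $c\le|\nabla h_i^*|\le C$ and $|h_i^*(0)|\le C$. The calculation in Lemma D.3 gives $\mu(h_i^*<0\le h_i)\le C\epsilon$. Summing over $i$ proves the first bound. ∎

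## F. Lower Bounds: Proofs

### F.1 Proof of Theorem 6.1

Let $x$ be Gaussian, with label $y\in\{-1,+1\}$ given by a halfspace through the origin. Then $yx\sim\mu_+$ and $-yx\sim\mu_-$. The learner's sample can thus be generated from $m$ ordinary labeled Gaussian points.

The disagreement between two such halfspaces is their angle divided by $\pi$. For small $s$, a packing of the sphere gives at least $(c/s)^{d-1}$ targets with pairwise disagreement greater than $2s$.

Fix the $m$ points and the learner's randomness. There are at most $2(em/(d-1))^{d-1}$ label patterns, and each resulting classifier is within $s$ of at most one target. For $s=c'd/m$ with $c'$ small, the learner therefore has $\mu$-error greater than $s$ on at least half of the targets. By averaging, it fails on some fixed target with probability at least $1/2$.

Finally, the $\mu$-error equals $(\mathcal R_++\mathcal R_-)/2$, and $\mathcal R_{0-1}\ge p(\mathcal R_++\mathcal R_-)$. ∎

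### F.2 Proof of Theorem 6.2

Let $U$ be the smallest majority example and $-V$ the largest minority example. The threshold is $(1-\omega)U-\omega V$, so $\mathcal R_-\ge\omega V-U$.

The events $\{V\ge1/(2m_-)\}$ and $\{U\le1/m_+\}$ are independent, with probabilities at least $1/2$ and $1-1/e$. Their intersection has probability greater than $0.3$, and on it the first bound holds. Multiplying that bound by $p=m_-/m$ gives the second. ∎
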